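\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\UU}{\mathbb U}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathcal W}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\II}[2]{\mathcal I_{[#1,#2]}}

\title{A sharp limit for safety filters under Gaussian process\\ model errors with short length scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters for learned models obtain guarantees for all times by bounding the model error uniformly and treating it as a worst-case disturbance. This looks wasteful when the errors along a trajectory are nearly independent. We determine the loss for nonlinear autoregressive systems with $n$ states, $m$ inputs, $q$ outputs and compact constraints. The error is a stationary Gaussian process with a smooth, rapidly decaying kernel and standard deviation $\sigma$, and its length scale $\ell$ tends to zero with $\gamma=\sigma\sqrt{2\log(1/\ell)}$ fixed. A uniform confidence band then allows the error energy $\gamma^2(n+m)j$ in $j$ consecutive steps. We prove that the correct amount is $\gamma^2(n+q(j-1))$. Up to an arbitrarily small change in $\gamma$, an open set can be certified as safe, simultaneously for all its initial states and all learning inputs, exactly when it can be kept safe against an adversary with this budget. Necessity holds for every filter, including discontinuous, randomized and adaptive ones. Abandoning the uniform band can thus increase the tolerable error by at most the factor $\sqrt{(n+m)/q}$, and an example attains this factor.
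\end{abstract}

\section{Introduction}

A safety filter sits between a learning algorithm and a plant and corrects inputs that could lead to a constraint violation. The predictive safety filter of Wabersich and Zeilinger~\cite{WZ} does this for a deterministic plant that is known only through a probabilistic model. Its guarantee is obtained in two steps. First, a set-valued confidence map is chosen that contains the model error at all states and inputs with a prescribed probability. Second, the constraints are tightened against every error sequence that this map allows.

Both steps invite improvement. A trajectory visits only a small part of the space, and its errors would have to be aligned to accumulate as the tightening assumes. For a Gaussian process (GP) with a short length scale, these errors are typically almost independent, which suggests adding variances instead of amplitudes. This paper determines how far such improvements can go.

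\emph{Concept:}
The error is drawn once, and the closed loop has many opportunities to meet its unfavorable values. If the error varies rapidly, it also spreads nearby trajectories apart, so that some of them meet a large error at the next step as well. We show that feedback cannot prevent this. With high probability, one fixed sample of the GP reproduces the moves of any given adversary that respects a certain energy budget, on a set of initial states of positive measure.

\emph{Contributions:}
We consider continuous autoregressive models with compact constraints, $n$ states, $m$ inputs and $q$ outputs, in the limit $\ell\to0$ with $\gamma=\sigma\sqrt{2\log(1/\ell)}$ fixed. State-space models with one independent GP per coordinate are the case $q=n$. Theorem~\ref{thm:main} identifies the largest certifiable set, up to an arbitrarily small change in $\gamma$, with the safe set of a deterministic game. The disturbance in this game may spend the energy
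\[
\gamma^2\big(n+q(j-1)\big)
\]
in any $j$ consecutive steps, whereas a Lipschitz confidence map allows $\gamma^2(n+m)j$. Hence the dimension of the GP input matters only for isolated bursts. A persistent worst-case disturbance of amplitude $\gamma\sqrt q$ remains for every filter. If the game is lost from every state, then a single freely chosen input lets a learner that knows the plant defeat any deterministic filter. Proposition~\ref{prop:psf} turns the budget into a smaller tightening for the predictive safety filter.

\emph{Discussion:}
The scaling is the one in which a uniform band keeps a finite, nonzero width as $\ell\to0$. It implies $\sigma/\ell\to\infty$, so the error is typically small but steep. Our results are asymptotic and do not provide a tuning rule for a given length scale. They concern the description of the uncertainty, and not the further conservatism caused by a finite horizon or by a scalar contraction bound.

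\section{Related Work}

\emph{Uniform confidence bounds:}
Uniform GP bounds~\cite{Lederer} underlie safe predictive control~\cite{Koller,Prajapat} and Hamilton--Jacobi safety analysis. Oh et al.~\cite{Oh} calibrate the band for the latter through a quantile of the supremum of the normalized error. State-dependent tubes~\cite{Koehler} and filters for neural ensembles~\cite{Frauenknecht} refine how the uncertainty is propagated. These works give sufficient conditions for safety.

\emph{Probabilistic propagation:}
Treating successive errors as independent is a common approximation~\cite{Cautious}. Hewing et al.~\cite{Simulation} point out that it can underestimate the uncertainty because nearby errors are correlated. The effect studied here is different, since it occurs when these correlations vanish along almost all trajectories.

\emph{Limits of safety filters:}
Heck et al.~\cite{Heck} show that a shield for a Markov decision process cannot in general be safe in probability and also admit every safe policy. Prajapat et al.~\cite{Prajapat} give a lower bound on the data needed to learn the dynamics. We are not aware of an earlier converse that identifies the disturbances which every filter must withstand under a GP model. Budgets of our form are known as leaky buckets in network calculus~\cite{Cruz}, and safety filters for a postulated cumulative disturbance budget appear in~\cite{So}. Here the budget is derived from the model.

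\emph{Random media:}
Constraints that balance energy against entropy on each subsystem go back to the generalized random energy model~\cite{Derrida,BK}, and sums of random functions of overlapping windows form the NK model~\cite{DL}. Exceptional points of a stochastic flow can move at linear speed although typical points diffuse~\cite{CSS}. Our converse borrows the two-replica method for directed polymers~\cite{Bolthausen} and the truncation used for Gaussian multiplicative chaos~\cite{Berestycki}. The additional difficulty is that the path is generated by the field itself, through an arbitrary measurable feedback.

\section{Problem Statement}

\emph{Notation:} We write $\II ab$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm and $|I|$ for the size of a finite set. A family of points is $R$-separated if their pairwise distances exceed $R$. Throughout, $L=\log(1/\ell)$, and limits refer to $\ell\to0$.

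\medskip
Fix an order $d\ge1$. The output is $y\in\RR^q$, the input is $u\in\RR^m$, and the state is
\[
x(k)=\big(y(k),\dots,y(k-d+1)\big)\in\RR^n,\qquad n=dq .
\]
With $z=(x,u)$, the plant is
\begin{align}
y(k+1)&=F(z(k))+s(z(k))\,w(k),\label{eq:plant}\\
w(k)&=\sigma\,g\big(z(k)/\ell\big),\qquad \sigma=\gamma/\sqrt{2L}.\label{eq:error}
\end{align}
This is the usual autoregressive structure of GP dynamics models~\cite{Kocijan}. We abbreviate the state update given by~\eqref{eq:plant} as $x^+=f(x,u,w)$. The nominal model $F$ and the scalar profile $s$, which describes where the model is more or less certain, are known and continuous, with $0<\inf s\le s\le1$. The constraint sets $\XX\subset\RR^n$ and $\UU\subset\RR^m$ are nonempty and compact. These objects and $\gamma>0$ do not depend on $\ell$.

\begin{assumption}\label{ass:kernel}
The $q$ components of $g:\RR^{n+m}\to\RR^q$ are independent, centered, continuous, stationary GPs with kernel $\kappa\in C^2$ and $\kappa(0)=1$. For some $c,C>0$ and all $z$,
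\[
1-|\kappa(z)|\ge c\min\{\|z\|^2,1\},\qquad
|\kappa(z)|+\|\nabla\kappa(z)\|+\|\nabla^2\kappa(z)\|\le Ce^{-c\|z\|}.
\]
\end{assumption}

The squared exponential kernel and the Mat\'ern kernels of orders $3/2$ and $5/2$ satisfy this assumption.

A \emph{filter} chooses $u(k)\in\UU$ as a measurable function of the states and the proposed inputs $u_{\mathcal L}$ up to time $k$, and of a random seed independent of $g$. It may depend on $\ell$ and on the law of $g$. In particular, it may update its model from the observed transitions.

\begin{definition}\label{def:certify}
A filter \emph{certifies} $\mathcal X_0\subset\RR^n$ at level $p$ if the following holds for all $g$ in an event of probability at least $p$. For every $x(0)\in\mathcal X_0$ and every sequence of proposed inputs, $x(k)\in\XX$ for all $k\ge0$, almost surely with respect to the seed.
\end{definition}

This is the guarantee that the proof of~\cite[Theorem~4.6]{WZ} provides for the feasible set of the predictive safety filter. The event is the one on which the confidence map is valid. The guarantee allows the filter to be reused for any number of episodes and with any learner.

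As a benchmark, consider confidence maps that are valid at a fixed level $p>0$ and whose Lipschitz constants in the Hausdorff metric stay bounded as $\ell\to0$, compare~\cite[Assumption~4.5]{WZ}. Each fixed ball in $\RR^{n+m}$ contains $\ell^{-(n+m)+o(1)}$ points whose errors have correlations $o(1)$. By Slepian's inequality, the maximum of $\sigma g(\cdot/\ell)$ over this ball, in any fixed direction, is at least $\gamma\sqrt{n+m}-o(1)$ with probability tending to one. At each $z$, such a map must therefore extend to $s(z)\gamma\sqrt{n+m}-o(1)$ in every direction. We call
\begin{equation}\label{eq:band}
\|w(k)\|\le\gamma\sqrt{n+m}\quad\text{for all }k
\end{equation}
the \emph{uniform band}. The problem is to find the weakest robustness requirement that can replace it.

\section{The robustness that a safety filter needs}

We first explain the answer by an informal count. Section~\ref{sec:game} states the result, and Section~\ref{sec:psf} applies it to the predictive safety filter.

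\subsection{An informal count}

Divide the space into cells of side $\ell$ and pretend that their errors are independent. An error with $\|w\|^2=\gamma^2a$ has probability about $\ell^{a}$. It is therefore present among $\ell^{-\nu}$ cells if $a<\nu$. Taking $\nu=n+m$ gives~\eqref{eq:band}.

A filter can remove the $m$ input dimensions by rounding its inputs. A window of $j$ consecutive states consists of $j+d-1$ outputs, so it has $n+q(j-1)$ free coordinates. This should bound its total error energy, in units of $\gamma^2$.

Two matters need proof. A trajectory can return to the same peak of the error, which might invalidate the bound. Conversely, the closed loop has no freedom left once $x(0)$ is chosen, so a good feedback might avoid the worst windows.

\subsection{An equivalent game}\label{sec:game}

For $\beta>0$, let $\WW(\beta)$ be the set of finite or infinite sequences such that
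\begin{equation}\label{eq:budget}
\sum_{k\in I}\|w(k)\|^2\le\beta^2\big(n+q(|I|-1)\big)=\beta^2q\big(|I|+d-1\big)
\end{equation}
for every nonempty interval $I$ of times. One scalar state records this constraint:
\begin{equation}\label{eq:bucket}
b^+=\min\big\{n-q,\;b+q-\|w\|^2/\beta^2\big\},\qquad b(0)=n-q .
\end{equation}
Call $w$ \emph{admissible} at $b$ if $b^+\ge0$. Unrolling~\eqref{eq:bucket} gives
\[
b(k)=\min_{0\le j\le k}\Big\{n-q+q(k-j)-\beta^{-2}\sum_{i=j}^{k-1}\|w(i)\|^2\Big\},
\]
so a sequence lies in $\WW(\beta)$ exactly when each of its terms is admissible.

Let $\CC(\beta)$ be the largest subset of $\XX\times[0,n-q]$ in which every pair $(x,b)$ has an input $u\in\UU$ with $(f(x,u,w),b^+)\in\CC(\beta)$ for all admissible $w$. We call such an input \emph{viable}. The safe set of the game is
\[
\KK(\beta)=\{x:(x,n-q)\in\CC(\beta)\}.
\]
For $d=1$, it is the ordinary maximal robust control invariant set for $\|w\|\le\beta\sqrt n$.

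\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:plant}, \eqref{eq:error} under Assumption~\ref{ass:kernel}, and let $0<\gamma^-<\gamma<\gamma^+$.
\begin{enumerate}
\item[(i)] For every $h>0$, there is a deterministic filter, independent of $\ell$, that certifies $\KK(\gamma^+)$ at level $1-o(1)$. It changes a proposed input that is viable for $\CC(\gamma^+)$ by at most $h$.
\item[(ii)] Let $\mathcal X_0$ be a bounded open set that is not contained in $\KK(\gamma^-)$. There are constants $T$ and $C$ such that, for every filter, every fixed sequence of proposals and $x(0)$ uniform on $\mathcal X_0$,
\begin{equation}\label{eq:fail}
\Pr\big(x(k)\notin\XX\text{ for some }k\le T\;\big|\;g\big)\ge\ell^{C}
\end{equation}
with probability $1-o(1)$ over $g$. In particular, $\mathcal X_0$ can be certified only at level $o(1)$.
\item[(iii)] Suppose that $\KK(\gamma^-)=\emptyset$ and fix $x(0)$. Consider any deterministic filter that, at time $0$, passes all inputs in some ball of fixed positive radius unchanged, and fix the later proposals. With probability $1-o(1)$ over $g$, some first input in this ball leads to a violation within a number of steps independent of $\ell$.
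\end{enumerate}
In (ii) and (iii), the terms $o(1)$ are uniform over all filters.
\end{theorem}

The proof is given in the appendix. The set $\WW(\beta)$ contains all sequences with $\|w(k)\|\le\beta\sqrt q$. An open set that is certifiable at a fixed level $p>0$ can therefore be kept safe against persistent worst-case disturbances of any amplitude below $\gamma\sqrt q$. Compared with the best design based on~\eqref{eq:band}, the tolerable $\gamma$ grows by at most the factor $\sqrt{(n+m)/q}$. With one GP per state, this factor is $\sqrt{1+m/n}$. Lowering $p$ to another positive constant gains nothing in the limit.

Parts (ii) and (iii) also apply to the chance constraint of~\cite{WZ} in two situations. If the filter is restarted with the same model in each episode, then~\eqref{eq:fail} produces a violation within $\lceil\ell^{-C-1}\rceil$ independent episodes, with probability tending to one. If the learner knows the plant, then (iii) produces a violation along a single trajectory, even if the filter takes full control after the first step.

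\begin{remark}\label{rem:sampling}
In one episode of fixed length, with a learner that has no prior knowledge of $g$, all errors tend to zero in probability. This is Step~1 of the proof of Lemma~\ref{lem:imitate} with $\bar w=0$. A fixed number of simulations, as in~\cite[Appendix~A.3]{WZ}, will therefore not reveal the failures in Theorem~\ref{thm:main}. Such simulations test the weaker property of safety in one episode. We do not determine the limit of the single-trajectory chance constraint for filters that both randomize and keep learning.
\end{remark}

\subsection{A predictive safety filter with reduced tightening}\label{sec:psf}

The budget can be used without computing $\CC(\beta)$. Let $\mathcal S^t\subset\XX$ be a closed terminal set. A \emph{plan} of horizon $H$ is a nominal trajectory $\mu_{i+1}=f(\mu_i,v_i,0)$, $i<H$. It has \emph{margins} $\epsilon_0,\dots,\epsilon_H\ge0$ if the ball of radius $\epsilon_i$ around $(\mu_i,v_i)$ lies in $\XX\times\UU$ for $i<H$, and the ball of radius $\epsilon_H$ around $\mu_H$ lies in $\mathcal S^t$.

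\begin{assumption}\label{ass:track}
There are $c_0,\bar\eta>0$ and $r\in(0,1)$ with the following property. If a plan has margins $\epsilon_i\ge c_0r^i\eta$, where $\eta=\|x-\mu_0\|\le\bar\eta$, then there is a plan from $x$ with the same horizon and margins $\epsilon_i-c_0r^i\eta$. Moreover, a terminal filter certifies $\mathcal S^t$ at level $1-o(1)$.
\end{assumption}

The first part follows from local incremental stabilizability~\cite[Assumption~4.3]{WZ} by tracking the old plan. In the notation of that paper, $r=\sqrt\rho$ and $c_0^2=(1+\pi_{\max}^2)c_u/c_l$.

Fix a horizon $N$ and a finite set $\UU_0\subset\UU$, and put
\begin{equation}\label{eq:tight}
\epsilon_i=c_0\gamma^+\sqrt{S_i\big(n+q(S_i-1)\big)},\qquad S_i=\frac{1-r^i}{1-r}.
\end{equation}
We modify the shrinking horizon scheme of~\cite{WZ} so that it rounds the input and deducts the observed error from the margins.
\begin{enumerate}
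\item If there is a plan from $x(k)$ with horizon $N$ and margins~\eqref{eq:tight}, use this horizon and these margins.
\item Otherwise, shorten the previous horizon by one and use the margins $\epsilon^{\rm old}_{i+1}-c_0r^i\|x(k)-\mu^{\rm old}_1\|$. Once the horizon is zero, run the terminal filter until Step~1 succeeds again.
\item If the horizon is positive, choose a plan with these margins that minimizes $\|v_0-u_{\mathcal L}(k)\|$, and apply the point of $\UU_0$ nearest to $v_0$.
\end{enumerate}

\begin{proposition}\label{prop:psf}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:track} hold, let $\gamma<\gamma^+\le\bar\eta/\sqrt n$, and let $\UU_0$ be a sufficiently fine net of $\UU$. Then this filter certifies, at level $1-o(1)$, the set of states at which Step~1 succeeds.
\end{proposition}

With the uniform band, the corresponding margins are $c_0\gamma^+\sqrt{n+m}\,S_i$. Their ratio to~\eqref{eq:tight} approaches $\sqrt{(n+m)/q}$ when $S_i$ is large, that is, for slow contraction and long horizons.

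\section{Application to an integrator with limited input}

Let $q=m=1$, let $n=d$ be arbitrary, and consider
\[
y(k+1)=y(k)+u(k)+w(k),\qquad \UU=[-1,1],\qquad \XX=[-n,n]^n .
\]
The error depends on the input and the last $n$ outputs.

For $\beta>1$, the constant disturbance $w=\beta$ lies in $\WW(\beta)$ and overpowers the input, so $\KK(\beta)=\emptyset$. For $\beta=1$, use the feedback $u=-\operatorname{sat}(y)$, which gives
\[
|y(k+1)|\le\max\{|y(k)|-1,0\}+|w(k)|.
\]
The inequality $|w|\le(1+w^2)/2$ and~\eqref{eq:budget} yield $\sum_{k\in I}|w(k)|\le|I|+(n-1)/2$. If $|y(0)|\le1$, then
\[
|y(k+1)|\le\max_{0\le j\le k}\Big\{\sum_{i=j}^k|w(i)|-(k-j)\Big\}\le\frac{n+1}{2}\le n .
\]
Thus $[-1,1]^n\subset\KK(1)$.

\emph{Results:}
By Theorem~\ref{thm:main}, the critical error level is exactly $\gamma=1$, for every $n$. Below it, the cube $[-1,1]^n$ can be certified at a level tending to one. Above it, no filter certifies any ball at a fixed positive level. A design based on~\eqref{eq:band} has no invariant set once $\gamma>1/\sqrt{n+1}$, so it loses the full factor $\sqrt{(n+m)/q}$. By Remark~\ref{rem:sampling}, a fixed number of finite simulations of the saturated feedback from $x(0)=0$ shows no violation for any $\gamma$, with probability tending to one.

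\section{Conclusion}

For autoregressive systems with GP errors of short length scale, certifying a safe set in probability is asymptotically the same as winning a game with the window budget~\eqref{eq:budget}. The dimension factor of a uniform confidence map can be reduced from $n+m$ to $q$, apart from bursts. The worst-case accumulation of errors cannot be removed by any filter. Sharp bounds at a fixed length scale, and for general nonstationary posteriors, remain open.

\appendix
\section{Appendix}

Lemma~\ref{lem:game} shows that a lost game is lost in finite time and with a tolerance. Lemma~\ref{lem:upper} shows that the GP respects the budget when the inputs are rounded. Lemmas~\ref{lem:sample} and~\ref{lem:imitate} show that it imitates any adversary with a smaller budget. We then combine these facts.

We put $R=L^2$, so that $R=\ell^{-o(1)}$ and $e^{-cR}$ is smaller than every power of $\ell$. Constants and terms $o(1)$ may depend on the fixed data and on the horizon $T$, but never on the filter.

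\subsection{Losing positions of the game}

Fix $\beta$. Call $(x,b)$ \emph{losing} if there are $T\ge0$, $\varepsilon>0$ and measurable rules $\bar w(k)=\bar w_k(u(0),\dots,u(k))$, $k<T$, with two properties. The sequence $\bar w$ is always admissible when~\eqref{eq:bucket} starts at $b$. Every trajectory of~\eqref{eq:plant} with $\|x(0)-x\|\le\varepsilon$, inputs in $\UU$ and $\|w(k)-\bar w(k)\|\le\varepsilon$ leaves $\XX$ by time $T$.

\begin{lemma}\label{lem:game}
The set $\CC(\beta)$ consists exactly of the pairs that are not losing. The viable inputs at each of its points form a compact set.
\end{lemma}

\begin{proof}
A losing pair is not in $\CC(\beta)$, since viable inputs would keep it safe against $\bar w$. Every pair with $x\notin\XX$ is losing, with $T=0$.

Suppose that for each $u\in\UU$ some admissible $w_u$ takes $(x,b)$ to a losing pair. By continuity, there are a neighborhood of $u$ and a tolerance for $x$ and $w_u$ on which the next state stays within the tolerance of that losing pair. Finitely many of these neighborhoods cover $\UU$. Answer $u(0)$ with the move of the first neighborhood that contains it, and continue with the corresponding rule, padded with zeros. Taking the largest horizon and the smallest tolerance shows that $(x,b)$ is losing.

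Consequently, every pair that is not losing has an input for which no admissible successor is losing. These pairs form an invariant set, and so they lie in $\CC(\beta)$. Finally, being losing is an open condition on $x$, so the viable inputs form a closed subset of $\UU$.
\end{proof}

\subsection{The error respects the budget}

\begin{lemma}\label{lem:upper}
Let $\UU_0\subset\UU$ be finite and $\gamma'>\gamma$. With probability $1-o(1)$, the errors along every trajectory segment in $\XX\times\UU_0$ form a sequence in $\WW(\gamma')$.
\end{lemma}

\begin{proof}
Fix $T$ and $\eta>0$. We first treat segments of $j\le T$ points $\zeta_k=z(k)/\ell$.

\emph{Step 1: Rounding.}
Round each state coordinate of $\zeta_k$ to the grid $L^{-1}\mathbb Z$. Increments of $g$ over a distance $t$ have variance $O(t^2)$. Dudley's bound therefore gives an expected oscillation $O(1/L)$ on a grid cell. By the Borell--TIS inequality, the oscillation exceeds $1$ with probability $O(e^{-cL^2})$; see~\cite{AT} for both results. There are $\ell^{-O(1)}$ relevant cells. With probability $1-o(1)$, rounding thus changes every value by at most $1=o(\sqrt L)$, and it suffices to treat grid points.

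\emph{Step 2: Removing loops.}
Along a trajectory, the last $d-1$ output blocks of each point equal the first $d-1$ blocks of its predecessor, and rounding preserves this. Call a sequence a \emph{chain with tolerance $t$} if these two groups of blocks are at distance at most $t$. Call it \emph{closed} if the same holds when the first point is regarded as the successor of the last.

If a chain with tolerance $t$ is not $R$-separated, choose $i<i'$ with $\|\zeta_i-\zeta_{i'}\|\le R$ and $i'-i$ minimal. Then $\zeta_i,\dots,\zeta_{i'-1}$ is an $R$-separated closed chain with tolerance $t+R$. Deleting it leaves a nonempty chain with tolerance $t+R$. By repetition, our segment is partitioned into one chain and some closed chains, each $R$-separated and with tolerance $TR$.

\emph{Step 3: Counting.}
There are $\ell^{-q-o(1)}$ choices for an output block, but only $\ell^{-o(1)}$ within distance $dTR$ of a given block. Each input has $|\UU_0|$ choices. The number of chains with $P\le T$ points is therefore at most $\ell^{-\nu-o(1)}$ with $\nu=n+q(P-1)$. In a closed chain, every block is within $dTR$ of one of the $P$ leading blocks. For closed chains we can thus take $\nu=qP$.

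The values of $g$ on an $R$-separated chain have a covariance matrix of norm $1+o(1)$. The chi-squared tail bound gives
\[
\Pr\Big(\sum_k\|g(\zeta_k)\|^2>2(1+\eta)\nu L\Big)\le\ell^{(1+\eta)\nu-o(1)} .
\]
By a union bound, with probability $1-o(1)$ no such chain, closed or not, exceeds its threshold. The numbers $\nu$ in the partition of Step~2 sum to $n+q(j-1)$. Together with Step~1, every segment of length $j\le T$ then satisfies
\[
\sum_k\|w(k)\|^2\le(1+2\eta)\gamma^2\big(n+q(j-1)\big).
\]

\emph{Step 4: Long segments.}
Cut a segment of any length $j$ into $\lceil j/T\rceil$ pieces of length at most $T$. Its energy is at most
\[
(1+2\eta)\gamma^2\big(qj+(n-q)(1+j/T)\big)\le(1+2\eta)(1+n/T)\,\gamma^2\big(n+q(j-1)\big).
\]
Choose $\eta$ small and $T$ large.
\end{proof}

\subsection{Sampling along two trajectories}

Suppose that $g$ is sampled at up to $2T$ points, each chosen from the earlier values and a seed independent of $g$. As usual in sequential Gaussian regression, each new value has the same conditional law as if the points had been fixed in advance. Let $D$ be the distance from the current point to the earlier ones, with $D=\infty$ for the first point.

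\begin{lemma}\label{lem:sample}
Suppose that the sampled points always consist of two $3R$-separated families. For small $\ell$:
\begin{enumerate}
\item[(a)] Given the past, the current value is Gaussian with covariance $vI_q$, where $v\ge c\min\{D,1\}^2$.
\item[(b)] If every value with $D>R$ is instead drawn afresh from $\mathcal N(0,I_q)$, the joint law of the seed and the samples changes by $O(e^{-cR})$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
The components of $g$ are independent and identically distributed, so consider one of them, denoted $\hat g$. Each point has at most one other point within distance $R$. The points thus split into singletons and pairs, and different groups are more than $R$ apart.

Represent a singleton $\zeta$ by $\hat g(\zeta)$. For a pair with earlier point $\zeta$ and later point $\zeta'$, put $\kappa_0=\kappa(\zeta'-\zeta)$ and use
\[
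\hat g(\zeta),\qquad \frac{\hat g(\zeta')-\kappa_0\hat g(\zeta)}{\sqrt{1-\kappa_0^2}} .
\]
Omit the second variable if $\zeta'=\zeta$; claim (a) is trivial when $D=0$. The variables of one group are uncorrelated and have variance one.

By Assumption~\ref{ass:kernel}, the second variable is a combination of the two values with bounded coefficients if $\|\zeta'-\zeta\|\ge1$. Otherwise, it is such a combination of $\hat g(\zeta)$ and the difference quotient $(\hat g(\zeta')-\hat g(\zeta))/\|\zeta'-\zeta\|$. Covariances that involve these quotients are averages of first or second derivatives of $\kappa$ along segments of length at most one. Hence the covariance matrix of all the variables is $I+O(e^{-cR})$, and the newest variable has conditional variance $1-O(e^{-cR})$.

It follows that $v=1-O(e^{-cR})$ if $D>R$, and $v\ge(1-\kappa_0^2)/2$ otherwise. This proves (a).

For (b), let $D>R$. Each component of the conditional mean is a linear combination of the earlier standardized innovations, with squared coefficients summing to $1-v$. These innovations are conditionally standard normal. By the Cauchy--Schwarz inequality, the norm of the mean, restricted to $D>R$, has expectation $O(e^{-cR})$ after reducing $c$. The same bound then holds for the expected total variation distance between the conditional law and $\mathcal N(0,I_q)$. Couple the two procedures step by step and sum over the at most $2T$ steps.
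\end{proof}

We call the procedure in (b) \emph{idealized}.

\subsection{The error imitates an adversary}

A \emph{control law} determines $x(0)$ from a seed $\omega$ independent of $g$, and determines $u(k)\in\UU$ measurably from $\omega$ and the states up to time $k$. An \emph{adversary} determines $\bar w(k)$, $k<T$, measurably from the states and inputs up to time $k$. It does not act on the plant. We ask whether the true errors happen to follow its moves.

\begin{lemma}\label{lem:imitate}
Let $\gamma^-<\gamma$, and suppose that the adversary produces a sequence in $\WW(\gamma^-)$ along every history. Assume one of the following, with bounds independent of $\ell$.
\begin{enumerate}
\item[(A)] The state $x(0)$ has bounded support and a bounded density.
\item[(B)] The input $u(0)$ has a bounded density, $T=T_0+T_1$ with $T_0=2q(T_1+d)$, and $\bar w(k)=0$ for $k<T_0$.
\end{enumerate}
Then, with probability $1-o(1)$ over $g$ and uniformly over control laws,
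\[
\Pr\big(\|w(k)-\bar w(k)\|\le\gamma L^{-1/4}\text{ for all }k<T\;\big|\;g\big)\ge\ell^{q(T+d)} .
\]
\end{lemma}

\begin{proof}
Put $\vartheta=(\gamma^-/\gamma)^2<1$ and
\[
g_k=g(z(k)/\ell),\qquad a_k=\bar w(k)/\sigma,\qquad \lambda_k=\exp\big(a_k^\top g_k-\|a_k\|^2/2\big).
\]
The vector $a_k$ is determined before $g_k$ is sampled, and $\lambda_k$ is the density of $\mathcal N(a_k,I_q)$ with respect to $\mathcal N(0,I_q)$.

Let $G$ be the event that $\|g_k-a_k\|\le L^{1/4}$ for all $k<T$ and that the points $z(k)/\ell$, $k<T$, are $3R$-separated. It implies the event in the statement. Define
\[
W=\mathbf 1_G\prod_{k<T}\lambda_k,\qquad Z=\EE[W\mid g].
\]
Since $\|a_k\|=O(\sqrt L)$, on $G$ we have $\log\lambda_k\le\|a_k\|^2/2+O(L^{3/4})$. By~\eqref{eq:budget}, for every interval $I$,
\begin{equation}\label{eq:weight}
\prod_{k\in I}\lambda_k\le\ell^{-\vartheta q(|I|+d-1)-o(1)}\qquad\text{on }G .
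\end{equation}
In particular, $\Pr(G\mid g)\ge Z\,\ell^{\vartheta q(T+d-1)+o(1)}$. By Chebyshev's inequality, it suffices to prove $\EE Z=1+o(1)$ and $\EE Z^2\le1+o(1)$.

We have $\EE Z^2=\EE[WW']$, where $W'$ belongs to a second run with an independent seed in the same field $g$. Generate the first run and then the second. Stop a run before it samples a point that violates its own separation condition, since its weight is then zero. Lemma~\ref{lem:sample} applies. The weights are bounded by a power of $1/\ell$, so we may compute both moments in the idealized procedure, with an error $o(1)$.

\emph{Step 1: First moment.}
In the idealized procedure, $\EE W$ is the probability of $G$ when $g_k=a_k+\xi_k$ with independent standard normal $\xi_k$. The conditions $\|\xi_k\|\le L^{1/4}$ hold with probability $1-o(1)$. Given the past, $y(k+1)$ is an isotropic Gaussian vector with standard deviation at least $c\sigma$. It falls within $3R\ell$ of an earlier output with probability $O((R\ell/\sigma)^q)=o(1)$. Since $y(k)$ is the leading block of $z(k)$, separation also holds with probability $1-o(1)$. Hence $\EE W=1-o(1)$.

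It remains to show that, given any first run with $W>0$, the conditional expectation of $W'$ is at most $1+o(1)$. We fix such a run and first assume (A).

\emph{Step 2: Patterns of close outputs.}
Primes refer to the second run. For $j\in\II{1-d}{T-1}$, let
\[
\delta_j=\min_{i\in\II{1-d}{T-1}}\|y'(j)-y(i)\|/\ell .
\]
The \emph{pattern} of the second run is the set of $j$ with $\delta_j\le R$. Fix a possible pattern $J$, and let
\[
I(J)=\big\{k\in\II0{T-1}:\ \II{k-d+1}{k}\subset J\big\}.
\]
If the pattern agrees with $J$ up to time $k$ and $k\notin I(J)$, then some output block of $z'(k)$ is far from all outputs of the first run. The point $z'(k)/\ell$ is then more than $R$ away from all earlier sample points, and $g'_k$ is a fresh standard normal vector.

A maximal interval of $J$ of length $t$ contributes an interval of length $t-d+1$ to $I(J)$ if $t\ge d$, and nothing otherwise. By~\eqref{eq:weight},
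\begin{equation}\label{eq:gain}
\prod_{k\in I(J)}\lambda'_k\le\ell^{-(\vartheta q+o(1))|J|}\qquad\text{on }G'.
\end{equation}

We absorb the other factors into a probability law $Q_J$. Under $Q_J$, the second run is stopped as soon as it violates separation or its pattern disagrees with $J$. Until then, $g'_k$ is drawn from $\mathcal N(a'_k,I_q)$ for $k\notin I(J)$, and from the idealized procedure for $k\in I(J)$. Let $p_J$ be the probability under $Q_J$ that the run is never stopped. The contribution of the pattern $J$ to the expectation of $W'$ is at most $p_J$ times the bound in~\eqref{eq:gain}.

\emph{Step 3: Probability of a pattern.}
After a very close approach, the two runs see nearly the same error and may stay close. We account for this with a potential. Choose $\alpha$ with $\vartheta q<\alpha<q$, and put
\[
\Psi(\delta)=\max\{1,R/\delta\}^{\alpha},\qquad
M_k=\Psi(\delta_k)\,\mathbf 1\{\text{not stopped at or before time }k\}.
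\]
If the run has not stopped, the distance from $z'(k)/\ell$ to the earlier sample points is at least $\min\{\delta_k,R\}$. By Lemma~\ref{lem:sample}(a), under $Q_J$ the vector $y'(k+1)/\ell$ is conditionally Gaussian and isotropic, with standard deviation at least
\[
c\,(\sigma/\ell)\min\{\delta_k,1\}.
\]
For a standard normal $\xi\in\RR^q$, the expectation $\EE\|a+\xi\|^{-\alpha}$ is bounded uniformly in $a$, because $\xi$ has a bounded density and $\alpha<q$. Summing over the outputs of the first run gives
\begin{equation}\label{eq:drift}
\EE_{Q_J}\big[\Psi(\delta_{k+1})\mathbf 1\{\delta_{k+1}\le R\}\,\big|\,\text{past}\big]
\le C\Big(\frac{R\ell}{\sigma\min\{\delta_k,1\}}\Big)^{\alpha}
\le\ell^{\alpha-o(1)}\,\Psi(\delta_k).
\end{equation}
Thus $\EE_{Q_J}M_{k+1}\le\ell^{\alpha-o(1)}\EE_{Q_J}M_k$ if $k+1\in J$. If $k+1\notin J$, then a run that continues has $\Psi(\delta_{k+1})=1$, so $M_{k+1}\le M_k$.

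At time $0$, use the bounded density of $x(0)$ and integrate block by block. Each index $j\le0$ in $J$ contributes a factor $O((R\ell)^q)$. This includes $j=0$, since the singularity of $\Psi$ is integrable. If there is no such index, then $M_0\le1$. As $\Psi\ge1$, we obtain
\[
p_J\le\EE_{Q_J}M_{T-1}\le\ell^{(\alpha-o(1))|J|}.
\]
The empty pattern contributes at most $1$. Each of the at most $2^{T+d}$ other patterns contributes at most $\ell^{(\alpha-\vartheta q-o(1))|J|}=o(1)$. This proves the lemma under (A).

\emph{Step 4: Case (B).}
Keep $\delta_j$ for $j\ge1$, put $\delta_0=\min_{i<T}\|u'(0)-u(i)\|/\ell$, and take patterns $J\subset\II0{T-1}$. Let $I(J)$ consist of all $k<T_0$, for which $\lambda'_k=1$, and of those $k\ge T_0$ with $\II{k-d+1}k\subset J$. Since $T_0\ge d$, the value $g'_k$ is again fresh for $k\notin I(J)$. The bound on the standard deviation in Step~3 also remains valid.

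If $0\notin J$, then $M_0\le1$ and the previous argument applies. If $0\in J$, let $\II0t$ be the first maximal interval of $J$. On this interval, use the exponent $1/2$ in $\Psi$ in place of $\alpha$. Because $1/2<m$, the density of $u(0)$ gives $\EE_{Q_J}M_0=O((R\ell)^m)$. Because $1/2<q$, the bound~\eqref{eq:drift} holds with this exponent. The interval therefore contributes a factor at most $\ell^{(t+1)/2-o(1)}$ to $p_J$.

Its contribution to the weight is $1$ if $t<T_0$. If $t\ge T_0$, this contribution is at most $\ell^{-q(T_1+d)}=\ell^{-T_0/2}$ by~\eqref{eq:weight}. In both cases, the product of the two factors is $o(1)$. If $t+1<T$, the potential equals $1$ at time $t+1$, and we continue with the exponent $\alpha$. Each later interval contributes a further factor $o(1)$, as before. The sum over all patterns is again at most $1+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

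\emph{(i)} Fix $\gamma'\in(\gamma,\gamma^+)$ and a finite net $\UU_0$ of $\UU$ with mesh at most $h$. The filter maintains a pair $(x,b)\in\CC(\gamma^+)$, starting from $b=n-q$. It selects a viable input $v$ nearest to the proposal and applies the point $u\in\UU_0$ nearest to $v$. After observing $x^+$, it computes the unique $\tilde w$ with $x^+=f(x,v,\tilde w)$. It then updates $b$ by~\eqref{eq:bucket}, with $\tilde w$ in place of $w$ and $\beta=\gamma^+$.

Work on the event of Lemma~\ref{lem:upper}, and suppose that the pairs have been in $\CC(\gamma^+)$ up to time $k$. Then $(w(0),\dots,w(k))\in\WW(\gamma')$, so each term has norm at most $\gamma'\sqrt n$. By uniform continuity and $\inf s>0$, a sufficiently fine net ensures $\|\tilde w(i)-w(i)\|\le\gamma^+-\gamma'$. Since $|I|\le n+q(|I|-1)$, the triangle inequality in~\eqref{eq:budget} gives $(\tilde w(0),\dots,\tilde w(k))\in\WW(\gamma^+)$. Thus $\tilde w(k)$ is admissible, and the next pair lies in $\CC(\gamma^+)$. Induction proves the claim.

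\emph{(ii)} Choose $x\in\mathcal X_0\setminus\KK(\gamma^-)$. By Lemma~\ref{lem:game}, the pair $(x,n-q)$ is losing for $\beta=\gamma^-$, with some horizon $T$, tolerance $\varepsilon$ and rule $\bar w$. By padding, we may assume $T\ge1$. Take a ball $B\subset\mathcal X_0$ around $x$ of radius at most $\varepsilon$, and condition on $x(0)\in B$, an event of fixed positive probability. The filter and the fixed proposals form a control law that satisfies (A). For small $\ell$ we have $\gamma L^{-1/4}\le\varepsilon$, so the event in Lemma~\ref{lem:imitate} forces a violation. This gives~\eqref{eq:fail} with $C=q(T+d)+1$.

\emph{(iii)} Every pair $(x,n-q)$ is losing. By compactness of $\XX$, finitely many rules suffice for all $x\in\XX$, with a common horizon $T_1\ge1$ and a common tolerance. Let the adversary play zero for $T_0=2q(T_1+d)$ steps. If $x(T_0)\in\XX$, it then follows the first of these rules that applies, and otherwise it continues with zeros. Its moves lie in $\WW(\gamma^-)$. Draw the first proposal uniformly from the ball that the filter leaves unchanged. Then (B) holds. By Lemma~\ref{lem:imitate}, with probability $1-o(1)$ over $g$, a set of first inputs of positive measure leads to a violation by time $T_0+T_1$. \qed

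\subsection{Proof of Proposition~\ref{prop:psf}}

Let $\eta_0,\dots,\eta_{t-1}\ge0$ satisfy the inequalities~\eqref{eq:budget} with $\beta=\gamma^+$. The partial sums of $\eta_j^2$ are dominated by those of the sequence $(\gamma^+)^2(n,q,q,\dots)$. Since $r^j$ decreases, summation by parts gives $\sum_{j<t}r^j\eta_j^2\le(\gamma^+)^2(n+q(S_t-1))$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:abel}
c_0\sum_{j<t}r^j\eta_j\le\epsilon_t .
\end{equation}

Fix $\gamma'\in(\gamma,\gamma^+)$. Choose $\UU_0$ so fine that rounding changes $F$ by at most $\gamma^+-\gamma'$, and work on the event of Lemma~\ref{lem:upper}. Count time from a step at which Step~1 succeeds. Suppose that Step~1 has not succeeded since, and that plans were found at times $0,\dots,t-1$, where $t\le N$. These states lie in $\XX$. The observed errors $\eta(j)=\|x(j+1)-\mu_1\|$, with $\mu_1$ taken from the plan at time $j$, satisfy
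\[
\eta(j)\le\|w(j)\|+\gamma^+-\gamma' .
\]
They therefore obey~\eqref{eq:budget} with $\beta=\gamma^+$, and in particular $\eta(j)\le\gamma^+\sqrt n\le\bar\eta$.

The margins requested by Step~2 at time $t$ are
\[
\epsilon_{t+i}-c_0\sum_{j<t}r^{t+i-1-j}\eta(j),\qquad i\in\II0{N-t}.
\]
They are nonnegative by~\eqref{eq:abel}, applied to the errors in reverse order, preceded by $i$ zeros. Assumption~\ref{ass:track}, applied to the tail of the previous plan, provides a plan with these margins. In particular, $x(t)\in\XX$.

By induction, the constraints hold until Step~1 succeeds again or the state reaches $\mathcal S^t$ at time $N$. In the first case the argument restarts. In the second, the terminal filter keeps the system safe, on its own event of probability $1-o(1)$, until Step~1 next succeeds. \qed

\end{document}
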